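# Is Brownian motion detectable in rounded prices?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a price has a Brownian part when it is sampled at mesh $\Delta\to0$ and rounded to a tick $\alpha$, its initial position within the tick being uniform and independent of its later moves. For a Brownian motion added to a symmetric $\beta$-stable process, we find the order of the smallest detectable variance for all rates $\alpha\to0$, with a logarithmic restriction when $\beta=1$. There are three regimes. At a fixed tick, no vanishing variance is detectable if $\beta\le1$. If $\beta>1$, the boundary is $\Delta^{(3-\beta)/(2\beta)}$ on paths with positive local time at a rounding threshold. On those paths we give tests with prescribed level for both null hypotheses, allowing a semimartingale stochastic scale, a drift and residual jumps of restricted activity. One of the tests attains the boundary.

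## 1. Introduction

In high-frequency statistics a price is usually modeled as an Itô semimartingale, observed on a fixed interval $[0,T]$ at a small mesh $\Delta$. Some models contain a Brownian motion, and others move only by drift and infinitely many jumps. Aït-Sahalia and Jacod [2] asked whether the data can decide between the two, and gave a test for each choice of null hypothesis.

Other tests were proposed in [6, 15, 16, 22, 23], and optimal separation rates for Lévy processes were studied in [20]. The theory in these papers assumes that the price is observed exactly. Their empirical conclusions conflict: a Brownian part is found for Microsoft in [2] and rejected, on other dates, in [15, 16]. The effect of microstructure noise on the problem is listed as open in [16].

One kind of noise is always there. Prices are recorded as multiples of a tick, which may be much larger than a typical increment. At a fixed tick even the integrated volatility cannot be recovered [11, 17, 21]. Under pure rounding, the two-frequency statistic of [2] is noted there to tend to $\sqrt2$, and this value is read as a sign that noise dominates. One might conclude that rounding makes the question unanswerable.

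We show that it does not, and we determine how much is lost. Throughout, the initial position of the price within the tick is uniform and independent of the later moves. Let the price be $\sqrt c\,W+Z$, with $W$ a Brownian motion and $Z$ a symmetric $\beta$-stable process, and let it be rounded to a tick $\alpha\to0$. Our main result is that the smallest detectable $c$ has order

$$
c^*=\max\Big\{\Delta^{2/\beta-1/2},\ \ \alpha^{1/2}\Delta^{(3-\beta)/(2\beta)},\ \ \alpha^{(2-\beta)/(1-\beta)}1_{\{\beta<1\}}\Big\},\tag{1}
$$

provided $\alpha\log(1/\Delta)\to0$ when $\beta=1$. In the first regime rounding costs nothing. In the second, the information comes from rare visits of the price to the rounding thresholds. In the third, faster sampling no longer helps.

The lower bound also holds at a fixed tick, where it reverses the usual intuition that active jumps mask a Brownian motion. If $\beta\le1$, no vanishing variance can be detected. If $\beta>1$, the jumps can carry the price onto a threshold. On that event one can detect a Brownian part whose whole range over $[0,T]$ is a vanishing fraction of the tick.

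We then construct two tests for a fixed tick, one for each null hypothesis. The null models are driven by a Brownian motion or a symmetric stable process with $\beta>1$, with a stochastic scale, a drift and less active residual jumps. The second test attains (1) without knowledge of $\beta$ or of the scale. The limit $\sqrt2$ turns out to be evidence for Brownian motion, since the stable models give $2^{1-1/\beta}$.

The tests count crossings of the thresholds. Such counts are known to converge to local time for diffusions [4, 11], with a central limit theorem in [12]. Versions integrated over the level are in [18, 19], and related functionals of stable processes are treated in [3, 14]. Rounded diffusions with a shrinking tick are studied in [7, 21]. Averaging over the position of the grid is the classical idea of dithering [10]. We also use martingale approximation [9] and a freezing argument in the manner of [8]. The main new tool is a scale-by-scale bound on the information in a rounded path, which avoids its likelihood altogether.

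The results concern pure rounding, without additive noise, and optimality refers to rates and not to constants. Section 2 sets out the model. Section 3 states the results, and Section 4 contains the proofs.

## 2. The model

The price, measured from its initial value, is an Itô semimartingale on a filtered space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$:

$$
X_t=\int_0^tb_s\,ds+\int_0^t\sigma_s\,dW_s+\int_0^t\!\!\int_{|x|\le1}x\,(\mu-\nu)(ds,dx)+\int_0^t\!\!\int_{|x|>1}x\,\mu(ds,dx).\tag{2}
$$

Here $\mu$ is the jump measure and $\nu(dt,dx)=dt\,F_t(dx)$ is its compensator. As in [2], $\Omega^W=\{\int_0^T\sigma_s^2ds>0\}$, and $\Omega^{noW}$ is its complement. At the times $i\Delta\le T$ we observe

$$
Y_t=\alpha\lfloor X_t/\alpha+U\rfloor .
$$

The mesh $\Delta=\Delta_n$ tends to $0$, and the tick $\alpha=\alpha_n$ lies in $[0,1]$. When $\alpha=0$ we set $Y=X$. The first assumption is in force throughout.

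**Assumption 1.** The variable $U$ is uniform on $[0,1)$ and independent of $\mathcal F$.

Thus the dynamics of the price are not tuned to the position of the grid. Such tuning can hide the answer: Azéma's martingale is purely discontinuous and has the same sign process as a Brownian motion [5]. Stable convergence in law will refer to $\mathcal F\vee\sigma(U)$.

For $\beta\in(0,2]$, let $Z$ be a Lévy process with $\mathbb Ee^{i\xi Z_t}=e^{-t|\xi|^\beta/2}$. For $\beta=2$ it is a standard Brownian motion. To obtain a prescribed level we need some structure under the null.

**Assumption 2.** We have $\beta\in(1,2]$ and $X_t=\int_0^t\gamma_{s-}dZ_s+X'_t$, where:

(i) $Z$ is a Lévy process relative to $(\mathcal F_t)$;

(ii) $\gamma$ is an Itô semimartingale with locally bounded spot characteristics, and $\gamma_t,\gamma_{t-}>0$;

(iii) $X'$ is an Itô semimartingale without Brownian part, whose drift and $\int(|x|^r\wedge1)F'_t(dx)$ are locally bounded for some $1\le r<2\beta/(\beta+1)$.

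No independence is required among $Z$, $\gamma$ and $X'$. For $\beta=2$ this is a stochastic volatility model with arbitrary jumps of activity below $4/3$. For $\beta<2$ it is a pure jump model. Unlike in [2], its leading jumps must be symmetric.

## 3. The detection boundary and the two tests

### 3.1. The building blocks

The rounded price changes when $X$ crosses one of the thresholds $\alpha(k-U)$, $k\in\mathbb Z$. For $f\in L^1(\mathbb R)$ and $\alpha>0$, put $\Pi f=\alpha\sum_kf(\alpha(k-U))$. If $f$ is $\mathcal F$-measurable, then

$$
\mathbb E(\Pi f\mid\mathcal F)=\int f,\qquad \mathbb E(|\Pi f|\mid\mathcal F)\le\|f\|_1.\tag{3}
$$

We have $|Y_t-Y_s|=\Pi1_{(X_s\wedge X_t,\,X_s\vee X_t]}$. Hence rounding, however coarse, does not bias the first absolute variation

$$
V(h)=\sum_{1\le i\le T/h}|Y_{ih}-Y_{(i-1)h}|.
$$

By the occupation time formula, the measure $A\mapsto\int_0^T1_A(X_t)|\sigma_t|dt$ has a density $\Lambda^W$. Set $\ell^W=\Pi\Lambda^W$. Almost surely, $\ell^W>0$ exactly when $X$ has positive semimartingale local time at some threshold.

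**Theorem 1.** *Let $X$ be any Itô semimartingale and $\alpha_n\in(0,1]$.*

*(a) We have $\sqrt\Delta\,V(\Delta)-\sqrt{2/\pi}\;\ell^W\to0$ in probability. If $\alpha_n\to0$, then $\ell^W\to\int_0^T|\sigma_t|dt$ in probability.*

*(b) If $\sum_{s\le T}|X_s-X_{s-}|^r<\infty$ a.s. for some $r\in[1,2)$, then $V(\Delta)=O_P(\Delta^{1/r-1})$ on $\Omega^{noW}$.*

Consider the rule that declares a Brownian motion present on the event

$$
B_n=\{V(\Delta)>\Delta^{-1/2}/\log(1/\Delta)\}.
$$

Under the condition in (b), it is asymptotically correct on $\Omega^{noW}$. It is also correct on $\Omega^W$ if the tick tends to $0$, however slowly, and on $\{\ell^W>0\}$ if the tick is fixed. At a fixed tick some restriction on the path is unavoidable, because the rounded price may never move.

### 3.2. The detection boundary

Fix $\beta\in(0,2)$. Let $P^n_c$ be the law of $(Y_{i\Delta})_{i\Delta\le T}$ when

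$$
X=\sqrt c\,W+Z,\qquad W\text{ and }Z\text{ independent}.\tag{4}
$$

Write $\|P-Q\|=\sup_A|P(A)-Q(A)|$, so that $1-\|P-Q\|$ is the smallest sum of the two error probabilities of a test. Let $c_n^*$ be given by (1).

**Theorem 2.** *(a) For any $\alpha_n\in[0,1]$, if $c_n/c_n^*\to0$, then $\|P^n_{c_n}-P_0^n\|\to0$.*

*(b) Let $\alpha_n\to0$, with $\alpha_n\log(1/\Delta_n)\to0$ if $\beta=1$. If $c_n\to0$ and $c_n/c_n^*\to\infty$, then $\|P^n_{c_n}-P_0^n\|\to1$.*

The test behind (b) depends on $\beta$ and $c_n$. The counterpart of (b) for a fixed tick is Theorem 4(c).

To interpret (1), set

$$
N(h)=\frac1h\min\Big(1,\frac{h^{1/\beta}}\alpha\Big),\qquad d(h)=\frac{h^{2/\beta-1}}{\sqrt{N(h)}}=\max\{h^{2/\beta-1/2},\ \alpha^{1/2}h^{(3-\beta)/(2\beta)}\}.\tag{5}
$$

At time scale $h$ the Brownian part has relative variance $ch^{1-2/\beta}$. On average about $N(h)$ intervals of length $h$ start within one typical increment of a threshold. So $d(h)$ is the variance that these intervals can reveal, provided there are any. Put $h_0=\alpha^{\beta/(1-\beta)}$ if $\beta<1$, and $h_0=0$ otherwise. For $h\le1$ we have $N(h)\ge1$ exactly when $h\ge h_0$, and

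$$
c^*=d(\Delta\vee h_0).\tag{6}
$$

**Remark 1.** The first term of (1) is the ordinary parametric boundary for exact observations; compare [1, 20]. The contribution of Theorem 2 lies in the other two terms. The proof shows that the third remains a lower bound when $Y$ is observed continuously.

**Remark 2.** For $\beta\le1$, the closure of the range of $Z$ on $[0,T]$ is Lebesgue null. At a fixed tick it is therefore at positive distance from the thresholds, and adding $\sqrt{c_n}W$ with $c_n\to0$ eventually leaves $Y$ unchanged. By a diagonal argument, some restriction on $\alpha_n$ is thus needed in (b) when $\beta=1$.

**Remark 3.** Replace $Z$ by any process whose law on $[0,T]$ is equivalent to that of $Z$, such as a symmetric tempered version. By contiguity, a test with vanishing errors still exists under the conditions of (b), and none exists under those of (a).

### 3.3. A test when the null contains a Brownian motion

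From now on in this section the tick is fixed, and we choose units so that $\alpha=1$. Under Assumption 2 the measure $A\mapsto\int_0^T1_A(X_t)\gamma_tdt$ has a density $\Lambda$, by Lemma 3 below. Set $\ell=\Pi\Lambda$. Then $\mathbb P(\ell>0)>0$ by (3), and $\ell=\ell^W$ if $\beta=2$.

Following [2], we say that critical regions $C_n$ have asymptotic level $a$, or power $1$, on a set if $\mathbb P(C_n\mid A)$ tends to $a$, or to $1$, for every subset $A$ of positive probability. The upper $a$-quantile of $\mathcal N(0,1)$ is $z_a$.

The asymptotic variances are defined as follows. For $t\in\{1,\frac12,\frac14,\frac18\}$, let $\nu_t(y)$ be the number of crossings of the level $y$ by the sequence $Z_0,Z_t,Z_{2t},\dots,Z_1$. For a linear combination $\zeta$ of the $\nu_t$, let $g(y)=\mathbb E\zeta(y)$ and $\hat g(\xi)=\int e^{i\xi y}g(y)dy$, and put

$$
\kappa(\zeta)=\int\mathbb E\zeta(y)^2dy+\frac1\pi\int\frac{\hat g(\xi)^2}{1-e^{-|\xi|^\beta/2}}\,d\xi.\tag{7}
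$$

Let $v=\sqrt{\pi/2}\;\kappa(\nu_{1/2}-\sqrt2\,\nu_1)$, computed for $\beta=2$. This is a universal constant. The first statistic is the ratio of [2], with power one and no truncation:

$$
S_n=V(\Delta)/V(2\Delta).
$$

**Theorem 3.** *Let $\alpha=1$.*

*(a) Under Assumption 2, $S_n\to2^{1-1/\beta}$ in probability on $\{\ell>0\}$.*

*(b) Under Assumption 2 with $\beta=2$, $\sqrt{V(2\Delta)/v}\,(S_n-\sqrt2)$ converges stably in law to $\mathcal N(0,1)$ on $\{\ell>0\}$.*

*(c) The region $C_n=\{S_n<\sqrt2-z_a\sqrt{v/V(2\Delta)}\}\cup B_n^c$ has asymptotic level $a$ on $\{\ell>0\}$ in the setting of (b). It has power $1$ on $\Omega^{noW}$ for every $X$ as in Theorem 1(b).*

### 3.4. A test when the null is a pure jump model

Now $\beta$ is unknown and has to be eliminated. For $j=1,2,4$, let

$$
R_j=V(j\Delta)-V(2j\Delta).
$$

Up to an end term, $R_j$ is twice the number of immediate reversals of the rounded price within successive pairs of steps of length $j\Delta$. Under the null, $R_1,R_2,R_4$ are asymptotically in geometric progression, whatever $\beta$ is. A small Brownian part affects the finest scale most and breaks this progression.

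Put $\lambda=2^{1-1/\beta}$ and $\varrho_t=\nu_t-\nu_{2t}$, and define

$$
v'(\beta)=\frac{\kappa(\varrho_{1/8}-2\lambda\varrho_{1/4}+\lambda^2\varrho_{1/2})}{\int\mathbb E\varrho_{1/8}(y)dy},\qquad
\hat\beta=\frac1{1-\log_2(R_2/R_4)},\qquad
S_n'=\frac{R_1-R_2^2/R_4}{\sqrt{v'(\hat\beta)R_1}}.
$$

We set $S'_n=0$ if some $R_j$ vanishes or if $\hat\beta\notin(1,2)$. The critical region is $C_n'=\{S_n'>z_a\}\cup B_n$.

**Theorem 4.** *Let $\alpha=1$.*

*(a) Under Assumption 2 with $\beta\in(1,2)$, $S_n'$ converges stably in law to $\mathcal N(0,1)$ on $\{\ell>0\}$, and $C_n'$ has asymptotic level $a$ on this set.*

*(b) For every Itô semimartingale, $C_n'$ has power $1$ on $\{\ell^W>0\}$.*

*(c) Let $X$ and $\ell$ be as in (a). Suppose that the process being rounded is $X+\sqrt{c_n}\,W$, where $(W,Z)$ is an $(\mathcal F_t)$-Lévy process with independent components. If*

$$
c_n/\Delta^{(3-\beta)/(2\beta)}\to\infty\quad\text{and}\quad c_n\Delta^{1-2/\beta}\to0,
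$$

*then $S_n'\to+\infty$ in probability on $\{\ell>0\}$.*

The second condition in (c) says that the alternative is local, in that Brownian increments are smaller than stable ones. By Theorem 2(a), no test can improve the rate in the first condition, even when $\beta$ is known, $\gamma\equiv1$ and $X'=0$.

## 4. Technical results

The constant $K$ may change from line to line. We write $f_{[s]}(y)=s^{-1}f(y/s)$, and $\operatorname{TV}(f)$ for the total variation of a function. Let $p_t$ be the density of $Z_t$.

For $\beta<2$ we use the classical bounds $p_1(x)\asymp(1+|x|)^{-1-\beta}$ and $|p_1^{(j)}|\le K_jp_1$. The second is preserved by convolution. The density $p_t^\theta$ of $Z_t+\sqrt\theta W_t$ solves $\partial_\theta p_t^\theta=\frac t2(p_t^\theta)''$. Hence, for fixed $t$ and uniformly in $x$ and $\theta\le1$,

$$
e^{-K\theta}\le \frac{p^\theta_t}{p_t}\le e^{K\theta},\qquad \frac{p^\theta_t}{p_t}=1+\theta\,\frac{t\,p_t''}{2p_t}+O(\theta^2).\tag{8}
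$$

### 4.1. The behavior of $V(\Delta)$

**Proof of Theorem 1.** (a) By localization, assume that $\int_0^T(\sigma_t^2+\int(x^2\wedge1)F_t(dx))dt$ is bounded. Fix $\varepsilon>0$ and an integer $m\ge2$. Choose an adapted step process $\tilde\sigma$ on a deterministic partition, with $|\tilde\sigma|$ bounded above and away from $0$, such that $\mathbb E\int_0^T(\sigma-\tilde\sigma)^2dt\le\varepsilon^2$. Splitting the jumps at a small enough size, we can write

$$
X=\int\tilde\sigma\,dW+M+A,
$$

where $M$ is a martingale with $\mathbb EM_T^2\le2\varepsilon^2$ and $A$ has finite variation.

Let $t_i=i\Delta$, and let $f_i$ be the indicator of the interval between $X_{t_{i-1}}$ and $X_{t_i}$. Then $V(\Delta)=\sum_i\Pi f_i$. Discarding a bounded number of indices, we may suppose that $\tilde\sigma$ has a constant $\mathcal F_{t_{i-m}}$-measurable value $\tilde\sigma_i$ on $(t_{i-m},t_i]$.

Define $f_i'$ like $f_i$, but from the path $X_{t_{i-m}}+\tilde\sigma_i(W_t-W_{t_{i-m}})$. Then

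$$
\sqrt\Delta\sum_i\|f_i-f_i'\|_1\le2m\sqrt\Delta\Big(\sum_i|M_{t_i}-M_{t_{i-1}}|+\operatorname{TV}(A)\Big).
$$

The first term on the right has mean at most $Km\varepsilon$, and the second tends to $0$.

Next,

$$
\mathbb E(f_i'(y)\mid\mathcal F_{t_{i-m}})=g\big((y-X_{t_{i-m}})/(|\tilde\sigma_i|\sqrt\Delta)\big),
$$

where $g$ is the convolution of $x\mapsto\mathbb P(W_1>|x|)$ with the $\mathcal N(0,m-1)$ density. Thus $\int g=\sqrt{2/\pi}$ and $\|g'\|_1\le K/\sqrt m$.

Since $\Pi f_i'\le\|f_i'\|_1+\alpha$, (3) gives $\mathbb E(\Pi f'_i)^2\le K_\varepsilon\sqrt\Delta$. After centering given $\mathcal F_{t_{i-m}}$ and $U$, the variables $\Pi f_i'$ are orthogonal at lags $m$ and more. Their sum, multiplied by $\sqrt\Delta$, therefore has second moment at most $K_\varepsilon m\sqrt\Delta$.

In the conditional means, replace $X_{t_{i-m}}$ by $X_t$ and average over $t\in(t_{i-m},t_{i-m+1}]$. The normalized $L^1(dy)$ error is at most

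$$
\frac K{\sqrt m}\,\sqrt\Delta\sum_i\sup_{t_{i-1}\le t\le t_i}|X_t-X_{t_{i-1}}|.
$$

This is $m^{-1/2}$ times a tight sequence that does not depend on $m$ or $\varepsilon$. Up to a negligible term, we are left with the function

$$
y\mapsto\int_0^T|\tilde\sigma_t|\,g_{[|\tilde\sigma_t|\sqrt\Delta]}(y-X_t)\,dt .
$$

Replacing the first factor by $|\sigma_t|$ has mean $L^1$ cost at most $K\varepsilon$. On each step of $\tilde\sigma$, the result is an occupation density convolved with an approximate identity of mass $\sqrt{2/\pi}$. So it converges in $L^1$ to $\sqrt{2/\pi}\,\Lambda^W$.

Apply (3) to each error, and let $n\to\infty$, then $\varepsilon\to0$, then $m\to\infty$. This proves the first claim. The second follows from (3) on approximating $\Lambda^W$ in $L^1$ by continuous functions with compact support.

(b) On $\Omega^{noW}$, $X$ is a process of finite variation plus the compensated sum $M$ of its jumps of size at most $1$. After localization, the Burkholder–Davis–Gundy inequality gives

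$$
\mathbb E\sum_i|M_{t_i}-M_{t_{i-1}}|^r\le K\,\mathbb E\sum_{s\le T}|M_s-M_{s-}|^r\le K.
$$

Hölder's inequality and (3) finish the proof. $\square$

### 4.2. The information in a rounded path

In this subsection and the next, $X$ is given by (4). Represent $Z$ as a Brownian motion time-changed by an independent $(\beta/2)$-stable subordinator $\Theta$. Given $\Theta$, the jumps of $Z$ are independent centered Gaussian variables, whose variances are the jumps of $\Theta$.

Call a jump of $Z$ *$h$-large* if the corresponding jump of $\Theta$ exceeds $h^{2/\beta}$. Let $J^h$ be the sum of the $h$-large jumps, and let $G^h=X-J^h$. The *$h$-intervals* are the intervals $I=[ih,(i+1)h)$. Define the skeleton

$$
X^h_t=G^h_{ih}+J^h_t\qquad(t\in I),
$$

and let $Y^h$ be its rounded version. Note that $Y^h=Y$ at multiples of $h$.

**Lemma 1.** *Let $h_1\le1$ and $0\le c\le h_1^{2/\beta-1}$. With $K$ depending only on $\beta$ and $T$:*

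*(i) the probability that $Y$ and $Y^{h_1}$ differ somewhere on $[0,T]$ is at most $KN(h_1)$;*

*(ii) the laws of $(Y^{h_1}_t)_{t\le T}$ under $c$ and under $0$ are at distance at most $Kc/d(h_1)$.*

**Proof.** We use the scales $h=2^jh_1$, up to the first one, $\bar h$, that exceeds $T\vee1$. We work on $[0,\bar h)$.

For an $h$-interval $I$, let $G_I$ be the increment of $G^h$ over $I$, let $v_I=\operatorname{Var}(G_I\mid\Theta)$, and let $n_I$ be the number of $h$-large jumps in $I$. Then $n_I$ is Poisson with a fixed parameter.

By scaling, $v_I/h^{2/\beta}$ is distributed as $ch^{1-2/\beta}\le1$ plus the sum of the jumps of $\Theta$ on $[0,1]$ of size at most $1$. That sum has all positive moments. It also has all negative moments, because its Laplace transform at $u$ is at most $K\exp(-u^{\beta/2}/K)$. Hence each moment of $v_I/h^{2/\beta}$, positive or negative, is bounded uniformly in $c$ and $h$.

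*Step 1: skeletons rarely round differently.* By Doob's inequality,

$$
\mathbb E\sup_I|X-X^h|^2\le Kh^{2/\beta}.
$$

Summing the same bound over the $h_1$-intervals in $I$ gives

$$
\mathbb E\sup_I|X-X^{h_1}|^2\le K(h/h_1)h_1^{2/\beta}\le Kh^{2/\beta}.
$$

Let $\rho_I$ be the sum of these two suprema. It is independent of $n_I$.

On $I$, the skeleton $X^h$ takes at most $1+n_I$ values. The paths $Y$, $Y^{h_1}$ and $Y^h$ agree on $I$ unless a threshold lies within $\rho_I$ of one of these values. Given $\mathcal F$, this has probability at most

$$
\pi_I=\min\{1,\ 2(1+n_I)\rho_I/\alpha\},\qquad\text{and}\qquad\|\pi_I\|_{L^2}\le KhN(h).\tag{9}
$$

When $\alpha=0$ we take $\pi_I=1$. Summing over the $h_1$-intervals proves (i).

*Step 2: splitting the score by scale.* For an $h$-interval put

$$
H_I=\frac{h\,(G_I^2-v_I)}{2v_I^2},\qquad\text{so that}\qquad\|H_I\|_{L^4}\le Kh^{1-2/\beta}.
$$

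The path $Y^{h_1}$ is a function, not depending on $c$, of $U$, $J^{h_1}$ and the $G_I$ at scale $h_1$. The law of $(U,\Theta,J^{h_1})$ does not depend on $c$. Given these variables, the $G_I$ are independent $\mathcal N(0,v_I)$, with $\partial_cv_I=h_1$. Thus, for a measurable $\Phi=\Phi(Y^{h_1})$ with $|\Phi|\le1$,

$$
\frac d{dc}\mathbb E_c\Phi=\mathbb E_c\Big(\Phi\sum_{|I|=h_1}H_I\Big).
$$

For an interval $I$ with halves $I'$ and $I''$, let $D_I=H_{I'}+H_{I''}-H_I$. Then

$$
\sum_{|I|=h_1}H_I=H_{[0,\bar h)}+\sum_{h>h_1}\ \sum_{|I|=h}D_I.\tag{10}
$$

Let $\mathcal G_h$ be generated by $U$, $\Theta$, $J^h$ and the $G_I$ at scale $h$. A jump that is not $(h/2)$-large is not $h$-large. So, given $\Theta$, the variable $G_I$ is the sum of $G_{I'}$ and an independent Gaussian variable. Therefore

$$
\mathbb E(G_{I'}^2-v_{I'}\mid\mathcal G_h)=(v_{I'}/v_I)^2(G_I^2-v_I).
$$

This says that $\mathbb E(H_{I'}\mid\mathcal G_h)=H_I/2$. The same holds for $I''$, so $\mathbb E(D_I\mid\mathcal G_h)=0$.

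*Step 3: the visible part of one scale.* Let $\mathcal Y_I$ be the restriction of $Y^{h_1}$ to $I$. The pair $(D_I,\mathcal Y_I)$ is determined by $\mathcal G_h$, the increments of $W$ within $I$, and the jumps in $I$ that are not $h$-large. These pairs are therefore independent over $I$, given $\mathcal G_h$. With $m_I=\mathbb E(D_I\mid\mathcal G_h,\mathcal Y_I)$, we obtain

$$
\mathbb E\Big(\sum_{|I|=h}D_I\Bigm|\mathcal G_h,Y^{h_1}\Big)=\sum_{|I|=h}m_I,
$$

and the $m_I$ are conditionally independent and centered. Hence

$$
\Big|\mathbb E\Big(\Phi\sum_{|I|=h}D_I\Big)\Big|\le\Big(\sum_{|I|=h}\mathbb Em_I^2\Big)^{1/2}.\tag{11}
$$

Let $A=\{Y^{h_1}=Y^h\text{ on }I\}$ and $q=\mathbb P(A^c\mid\mathcal G_h)$. Since $Y^h$ is $\mathcal G_h$-measurable, on $A$ we have $m_I=\mathbb E(D_I1_A\mid\mathcal G_h)/(1-q)$. Since $D_I$ is conditionally centered, the Cauchy–Schwarz inequality gives

$$
\mathbb E(D_I1_A\mid\mathcal G_h)^2\le q(1-q)\,\mathbb E(D_I^2\mid\mathcal G_h).
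$$

Using Jensen's inequality on $A^c$, we deduce

$$
\mathbb Em_I^2\le\mathbb E\big[1_{A^c}\big(D_I^2+\mathbb E(D_I^2\mid\mathcal G_h)\big)\big].
$$

Neither $D_I^2$ nor its conditional mean depends on $U$. Integrating over $U$ first and using (9),

$$
\mathbb Em_I^2\le2\|D_I\|_{L^4}^2\|\pi_I\|_{L^2}\le Kh^{3-4/\beta}N(h).
$$

There are at most $K/h$ intervals, so (11) is at most $K/d(h)$. By (5), these bounds decrease geometrically along the scales. Also $\mathbb E|H_{[0,\bar h)}|\le K\le K/d(h_1)$. Thus (10) gives $|\frac d{dc}\mathbb E_c\Phi|\le K/d(h_1)$ over the whole range of $c$, and integration proves (ii). $\square$

### 4.3. A test based on zigzags

**Lemma 2.** *Let $h,\alpha,c$ depend on $n$. Suppose that*

$$
\alpha\to0,\qquad h^{1/\beta}/\alpha\to0,\qquad ch^{1-2/\beta}\to0,\qquad c/d(h)\to\infty,
$$

*and that $\alpha\log(\alpha/h)\to0$ if $\beta=1$. Then some test based on $(Y_{ih})_{ih\le T}$ separates $c$ from $0$ with vanishing errors.*

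**Proof.** Fix $b$ with $(\beta-1)^+<b<1\wedge\beta$, and an integer $m$ with $(m-1)\beta>2$. Let $\varepsilon$ be the reciprocal of a large fixed integer, to be chosen below.

Take $h/\varepsilon$ as the unit of time and $(h/\varepsilon)^{1/\beta}$ as the unit of space. In these units $X=Z+\sqrt\theta W$ with $\theta\asymp ch^{1-2/\beta}\to0$, and the tick is $\tau\asymp\alpha h^{-1/\beta}\to\infty$. Cut the sample into $n'\asymp1/h$ blocks of length $m+\varepsilon$. With $N=n'/\tau\asymp N(h)$, we have $\theta^2N\to\infty$ under the alternative.

*Step 1: the statistic.* For the first block, let

$$
E=\{y:\ X_m\ge y,\ X_{m-1}<y,\ X_{m-2}\ge y,\ \dots\},
$$

where the alternation continues down to $X_0$. This is an interval, whose length $z$ is at most the smallest of the $m$ absolute increments. By the choice of $m$, $\mathbb Ez^2$ is bounded for $\theta\le1$. So is the mean of $z$ times the $b$th absolute power of any one of the $m+1$ increments of the block.

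For $x\ge0$, let $\mu_\theta(x)=\mathbb P(X_m-x\in E)$. This function is continuous, with values in $(0,1]$. Put

$$
A(\theta)=\int_0^\infty\mu_\theta(x)dx,\qquad B(\theta)=\int_0^\infty\mu_\theta(x)\,\mathbb P(X_\varepsilon>x)\,dx,
$$

$$
\zeta(y)=1_E(y)\Big(1_{\{X_{m+\varepsilon}<y\}}-\frac{B(0)}{A(0)}\Big).
$$

Define $\zeta_i$ in the same way on block $i$, and let $f_i$ be the sum of $\zeta_i$ over all thresholds. This is a function of the rounded data. By (3),

$$
\mathbb Ef_i=\frac{e(\theta)}\tau,\quad\text{where } e(\theta)=B(\theta)-\frac{B(0)}{A(0)}A(\theta),\qquad \mathbb Ef_i^2\le\mathbb E\Big[\frac z\tau\Big(1+\frac z\tau\Big)\Big]\le\frac K\tau .
$$

*Step 2: the mean.* We have $e(0)=0$, and $|e(\theta)|\le K_\varepsilon\theta$ by (8). Also $e^{-K\theta}\le\mu_\theta/\mu_0\le e^{K\theta}$, with $K$ independent of $\varepsilon$.

The density $p^\theta_\varepsilon$ is a mixture of centered normal densities. Hence, for $x>0$,

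$$
\partial_\theta\mathbb P(X_\varepsilon>x)=\frac\varepsilon2|(p^\theta_\varepsilon)'(x)|.
$$

Fatou's lemma now gives

$$
\liminf_{\theta\downarrow0}\frac{e(\theta)}\theta\ge\frac\varepsilon2\int_0^\infty\mu_0(x)|p_\varepsilon'(x)|dx-2KB(0).
$$

Since $\mu_0$ is bounded below on $[0,1]$, the first term is at least a constant times $\varepsilon^{1-1/\beta}$ for small $\varepsilon$. On the other hand,

$$
B(0)\le\mathbb E\min(|Z_\varepsilon|,A(0))\le K\varepsilon^{b/\beta}=o(\varepsilon^{1-1/\beta}).
$$

Fix $\varepsilon$ so that the lower limit is positive. Then $\sum_if_i$ has mean $0$ under the null, and mean at least $\theta N/K$ under the alternative.

*Step 3: the variance.* As a function of $U$, $f_i$ has Fourier coefficients $\tau^{-1}\hat\zeta_i(\xi_l)$, where $\xi_l=2\pi l/\tau$. For $i<j$, independence of the blocks gives

$$
\mathbb E\big[\hat\zeta_j(\xi)\overline{\hat\zeta_i(\xi)}\big]=g^+(\xi)\,g^-(\xi)\,\phi(\xi)^{j-i-1}.
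$$

Here $\phi$ is the characteristic function of $X_{m+\varepsilon}$, so $0\le\phi(\xi)\le e^{-|\xi|^\beta/2}$, and

$$
g^+(\xi)=\mathbb E\int e^{i\xi(y-X_0)}\zeta(y)dy,\qquad g^-(\xi)=\mathbb E\int e^{i\xi(X_{m+\varepsilon}-y)}\zeta(y)dy.
$$

The variables $\hat\zeta_i(0)$ are independent. Parseval's identity therefore yields

$$
\operatorname{Var}\Big(\sum_if_i\Big)\le n'\,\mathbb Ef_1^2+\frac{Kn'}{\tau^2}\sum_{l\ne0}\frac{|g^+(\xi_l)g^-(\xi_l)|}{1\wedge|\xi_l|^\beta}.
$$

The first term is $O(N)$. So is the contribution of $|\xi_l|\ge1$, because $\tau^{-2}\sum_l|g^\pm(\xi_l)|^2\le\mathbb Ef_1^2$.

We have $g^\pm(0)=e(\theta)$, so the moment bounds of Step 1 give $|g^\pm(\xi)|\le K(\theta+|\xi|^b)$. Since $2b-\beta>-1$, it follows that

$$
\operatorname{Var}\Big(\sum_if_i\Big)\le KN+K\theta^2N\cdot\frac1\tau\sum_{0<|\xi_l|<1}|\xi_l|^{-\beta}.
$$

The normalized sum on the right is $O(1)$ if $\beta<1$, $O(\log\tau)$ if $\beta=1$, and $O(\tau^{\beta-1})$ if $\beta>1$. It is $o(N)$ in each case, because $N\to\infty$ and $\tau^{\beta-1}/N\asymp\alpha^\beta$.

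Under both hypotheses, the variance is thus negligible compared with the squared difference of the means. Chebyshev's inequality completes the proof. $\square$

### 4.4. A law of large numbers at a fixed tick

In this subsection and the next, $\alpha=1$ and Assumption 2 holds. By standard localization, we may assume that its bounds are uniform, that $1/K\le\gamma\le K$, and that $X'$ has bounded jumps. For $u\le1$ we then have

$$
\mathbb E|\gamma_{t+u}-\gamma_t|^2\le Ku,\qquad\mathbb E|X_{t+u}-X_t-\gamma_t(Z_{t+u}-Z_t)|\le Ku^{1/r}.\tag{12}
$$

Indeed, $X'$ contributes $Ku^{1/r}$ by the Burkholder–Davis–Gundy inequality. The integral $\int_t^{t+u}(\gamma_{s-}-\gamma_t)dZ_s$ contributes $Ku^{1/2+1/\beta}\le Ku$. For $\beta<2$, this follows by bounding the jumps below $u^{1/\beta}$ in $L^2$ and the others in $L^1$.

Let $\delta=\delta_n\to0$. We round the process $X^n=X+\sqrt{c_n}W$, with $W$ as in Theorem 4(c) and $\theta_n=c_n\delta^{1-2/\beta}\to0$. If $\beta=2$ we take $c_n=0$. Put

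$$
s=\delta^{1/\beta},\qquad N=s/\delta,\qquad x_i=X^n_{i\delta},\qquad s_i=s\gamma_{i\delta}.
$$

For a function $q$, write $\Pi_iq=\Pi[q((\cdot-x_i)/s_i)]$.

**Lemma 3.** *Let $w$ be positive and $C^1$ on $(0,\infty)$. The measure $A\mapsto\int_0^t1_A(X_u)w(\gamma_u)\gamma_udu$ has a density $\Lambda_t^w$, and $\ell_t(w)=\Pi\Lambda^w_t$ has a version that is continuous in $t$. For $q\in L^1(\mathbb R)$ and $t\le T$,*

$$
\frac1N\sum_{i\delta<t}w(\gamma_{i\delta})\,\Pi_iq\ \longrightarrow\ \ell_t(w)\int q\qquad\text{in }L^1(\mathbb P).
$$

**Proof.** By (3), the left side has $L^1$ norm at most $K\|q\|_1$. So we may take $q$ smooth with compact support. For a family of kernels $\psi=(\psi_\gamma)$, put

$$
F_t(\psi)=\delta\sum_{i\delta<t}\Pi\psi_{\gamma_{i\delta}}(\cdot-x_i).
$$

The left side is $F_t(\psi^0)$, with $\psi^0_\gamma=w(\gamma)\gamma\,q_{[s\gamma]}$. Let $\varphi$ be a smooth probability density with compact support, and put $\psi^\rho=\psi^0*\varphi_{[\rho]}$ for dyadic $\rho\in[s,1]$.

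Let $\psi$ be either $\psi^\rho-\psi^{2\rho}$, or $\psi^0-\psi^\rho$ with $\rho$ the smallest such dyadic number. Then $\psi_\gamma$ is supported in $[-K\rho,K\rho]$, and

$$
\int\psi_\gamma=0,\qquad\|\psi_\gamma\|_\infty+\|\psi'_\gamma\|_1\le K/\rho,\qquad\|\partial_\gamma\psi_\gamma\|_1\le K.
$$

Fix $\beta'\in(r,\beta)$, and let $h$ be the smallest multiple of $\delta$ with $h\ge\rho^{\beta'}$. Then $h\le2\rho^{\beta'}$. Discard the times $u=i\delta<h$. At the other times, replace $\gamma_u$ by $\gamma_{u-h}$, and replace $X^n_u$ by

$$
X^n_{u-h}+\gamma_{u-h}(Z_u-Z_{u-h})+\sqrt{c_n}(W_u-W_{u-h}).
$$

By (3) and (12), the mean total cost is at most $K(\sqrt h+h^{1/r}/\rho)$.

Conditioning a modified term on $\mathcal F_{u-h}$ and $U$ convolves its kernel with a density whose derivative has $L^1$ norm at most $Kh^{-1/\beta}$. The kernel has zero integral, so the conditional means contribute at most $K\rho h^{-1/\beta}$.

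The centered terms form $h/\delta$ martingales. Each has at most $K/h$ increments, with second moments at most $K\delta^2/\rho$. By Doob's inequality they contribute at most $K\sqrt{h/\rho}$.

Since $1\le r<\beta'<\beta$, these estimates give $\mathbb E\sup_{t\le T}|F_t(\psi)|\le K\rho^\iota$ for some $\iota>0$. Summing over scales,

$$
\mathbb E\sup_{t\le T}|F_t(\psi^0)-F_t(\psi^\rho)|\le K\rho^\iota.
$$

For fixed $\rho$, the Riemann sums $F_t(\psi^\rho)$ converge boundedly, and uniformly in $t$, to $\ell^\rho_t\int q$, where

$$
\ell_t^\rho=\int_0^tw(\gamma_u)\gamma_u\,\Pi\varphi_{[\rho]}(\cdot-X_u)\,du.
$$

Taking $\int q=1$ shows that the continuous processes $\ell^\rho$ are Cauchy for the norm $\mathbb E\sup_t|\cdot|$ as $\rho\to0$.

As a function of $U$, $\ell_t^\rho$ is a mollification of the occupation measure folded modulo $1$. Its convergence in $L^1$ shows that the folded measure is absolutely continuous. Hence so is the original measure, and the limit is $\Pi\Lambda^w_t$. All the claims follow. $\square$

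### 4.5. A central limit theorem for crossing counts

Let $\zeta=\sum_ta_t\nu_t$, with $t\in\{1,\frac12,\frac14,\frac18\}$, and put $Q_n=\sum_ta_tV(t\delta)$. We write $\zeta(y,\omega)$ when the crossings are those of a path $\omega$ on $[0,1]$. The symbol $E_\theta$ denotes expectation when $\omega=Z+\sqrt\theta W$, and $g=E_0\zeta$. Directly from the definition,

$$
\operatorname{TV}(\zeta(\cdot,\omega))\le K,\qquad\|\zeta(\cdot,\omega)-\zeta(\cdot,\omega')\|_1\le K\sum_{j=0}^8|\omega_{j/8}-\omega'_{j/8}|.\tag{13}
$$

**Proposition 1.** *(i) We have $Q_n/N\to\ell\int g$ in probability.*

*Suppose further that*

$$
\int g=0,\qquad E_0\|\zeta\|_1^2<\infty,\qquad\int|y|^bE_0|\zeta(y)|\,dy<\infty\quad\text{for all }b\in(0,\beta).\tag{14}
$$

*(ii) If $c_n=0$, then $Q_n/\sqrt N$ converges stably in law to a conditionally centered Gaussian variable with variance $\kappa(\zeta)\ell$.*

*(iii) If $\beta<2$, then*

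$$
Q_n=\theta_nN(\kappa'\ell'+o_P(1))+O_P(\sqrt N),
$$

*where $\kappa'=\partial_\theta\int E_\theta\zeta(y)dy\,\big|_{\theta=0}$, and $\ell'=\ell_T(w)$ with $w(\gamma)=\gamma^{-2}$.*

**Proof.** On block $i$, define the path

$$
\omega^i_t=s^{-1}(Z_{(i+t)\delta}-Z_{i\delta})+s_i^{-1}\sqrt{c_n}(W_{(i+t)\delta}-W_{i\delta}).
$$

Given $\mathcal F_{i\delta}$ and $U$, it has the law of $Z+\sqrt\theta W$ with $\theta=\theta_n\gamma_{i\delta}^{-2}$. Sums below run over the $n'=\lfloor T/\delta\rfloor$ complete blocks. By (3), (12) and (13),

$$
\mathbb E\Big|Q_n-\sum_i\Pi_i\zeta(\cdot,\omega^i)\Big|\le K\delta^{1/r-1}=o(\sqrt N).\tag{15}
$$

The last equality is the condition $r<2\beta/(\beta+1)$.

*Step 1: proof of (i).* Restrict $\zeta$ to $|y|\le M$. By (3) and (8), the mean error is at most $KN\int_{|y|>M}E_0|\zeta|$. The restricted terms are bounded and have second moments at most $K_Ms$. So their centered sum is $O_P(\sqrt N)$. Apply (8) and Lemma 3 to their conditional means, and let $M\to\infty$.

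*Step 2: a corrector.* Assume (14). Put $g_0=g$, and $g_l=g*p_l$ for $l\ge1$. The function $g$ is even and has zero integral, so

$$
g_l(y)=\frac12\int g(x)\,[p_l(y+x)+p_l(y-x)-2p_l(y)]\,dx.
$$

Let $L=l^{1/\beta}$, and call the bracket $k(y)$. Each of $\|k\|_1$, $L\|k'\|_1$ and $\|yk'\|_1$ is at most $K\min(x^2/L^2,|x|/L)$. This follows from Taylor's formula when $|x|\le L$, and from the triangle inequality otherwise. Hence, for $1<b<\beta$,

$$
\|g_l\|_1+\|yg_l'\|_1\le Kl^{-b/\beta},\qquad\|g_l'\|_1\le Kl^{-(b+1)/\beta}.\tag{16}
$$

Choose $b$ so that $\varepsilon=1-b/\beta<1/4$, and let $u=\sum_{0\le l<n'}g_l$. We treat the term $g_0$ by (13), using $g(y/a)=\mathbb E\zeta(y,aZ)$. This gives, for $a,a'>0$,

$$
\operatorname{TV}(u)\le K,\qquad\|u\|_1\le K\delta^{-\varepsilon},\qquad\|u(\cdot/a)-u(\cdot/a')\|_1\le K\delta^{-\varepsilon}|a-a'|.
$$

Define

$$
\eta^n(y,\omega)=\zeta(y,\omega)+u(y-\omega_1)-u(y)-g_{n'}(y),\qquad\eta_i=\Pi_i\eta^n(\cdot,\omega^i).
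$$

Then $E_0\eta^n(y)=0$ for every $y$.

The terms in $u$ telescope once $x_i+s_i\omega_1^i$ is replaced by $x_{i+1}$, and the accompanying scale $s_i$ by $s_{i+1}$. By (12), these two replacements have mean total costs $K\delta^{1/r-1}$ and $KN\delta^{1/2-\varepsilon}$. The end terms and the terms in $g_{n'}$ cost $Ks\delta^{-\varepsilon}$. Since $\sqrt N\le\delta^{-1/4}$, we obtain from (15) that

$$
Q_n=\sum_i\eta_i+o_P(\sqrt N).\tag{17}
$$

*Step 3: second moments.* For any $\mathcal F$-measurable $f$ we have $|\Pi_if|\le\operatorname{TV}(f)+s_i\|f\|_1$. So (3) gives

$$
\mathbb E((\Pi_if)^2\mid\mathcal F)\le s_i\|f\|_1\big(\operatorname{TV}(f)+s_i\|f\|_1\big).\tag{18}
$$

By (16), the series $u^\infty=\sum_{l\ge0}g_l$ converges uniformly and in total variation. Let

$$
\eta=\zeta+u^\infty(\cdot-\omega_1)-u^\infty.
$$

Then $E_0\eta(y)=0$. Because $\mathbb E|Z_1|<\infty$, we also have $E_0\|\eta\|_1<\infty$ and $E_0\|\eta^n-\eta\|_1\to0$.

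The functions $\eta^n$ and $\eta$ are uniformly bounded, as are their total variations, and $sE_0\|\eta^n\|_1^2\to0$. Hence (18) and (8) give

$$
\sum_i\mathbb E\eta_i^2\le KN.\tag{19}
$$

Time reversal of $Z$ shows that $E_0\zeta(y+\omega_1,\omega)=g(y)$. The cross term therefore vanishes when we expand the square, and

$$
\int E_0\big(\zeta(y)+u(y-\omega_1)-u(y)\big)^2dy=\int E_0\zeta^2+2\int u\,(g-g_{n'}).
$$

Letting $n\to\infty$ and using Plancherel's identity, we find

$$
\int E_0\eta^2=\int E_0\zeta^2+2\sum_{l\ge0}\int g\,g_l=\kappa(\zeta).\tag{20}
$$

*Step 4: proof of (ii).* Let $\bar\eta=\eta1_{\{|y|\le M\}}$ and $\chi_i=N^{-1/2}\Pi_i\bar\eta(\cdot,\omega^i)$. Both $\chi_i$ and $\eta_i$ are martingale differences. By (18),

$$
\limsup_n\ \mathbb E\Big(N^{-1/2}\sum_i\eta_i-\sum_i\chi_i\Big)^2\le KE_0\|\eta-\bar\eta\|_1,
$$

which tends to $0$ as $M\to\infty$. It remains to treat $\sum_i\chi_i$.

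We use Theorem IX.7.28 of [13], with zero reference martingale and with $U$ added to $\mathcal F_0$. It gives stable convergence of sums of martingale differences to a conditionally centered Gaussian limit under three conditions:

1. The sums of conditional variances converge in probability, at each time, to a continuous process. This process is the limiting conditional variance.
2. The conditional Lindeberg condition holds.
3. The sums of conditional covariances with the increments of any bounded martingale tend to $0$ in probability.

For large $n$, at most one threshold contributes to $\chi_i$. So its conditional variance is $N^{-1}\Pi_i(E_0\bar\eta^2)$, and Lemma 3 gives the first condition, with limit $\ell_t(1)\int E_0\bar\eta^2$. The second holds because $|\chi_i|\le K/\sqrt N$.

Since $\sum_i\mathbb E\chi_i^2\le K$, it suffices by density to check the third for martingales $\phi(U)\mathcal M_t$, where $\phi$ is bounded and $\mathcal M$ is a bounded $(\mathcal F_t)$-martingale. Now $\chi_i=0$ unless a threshold lies within $Ms_i$ of $x_i$. Given $\mathcal F$, this event has probability at most $K_Ms$. The Cauchy–Schwarz inequality then yields

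$$
\sum_i\mathbb E\big|\chi_i(\mathcal M_{(i+1)\delta}-\mathcal M_{i\delta})\big|\le K_M\big(s\,\mathbb E\mathcal M_T^2\big)^{1/2}\to0.
$$

Together with (17) and (20), this proves (ii).

*Step 5: proof of (iii).* By (19), the centered part of $\sum_i\eta_i$ is $O_P(\sqrt N)$. By (8), the likelihood ratio of the eight increments of $\omega$, under $\theta$ against $0$, is $1+\theta H+O(\theta^2)$ uniformly, with $H$ bounded. Thus

$$
E_\theta\eta^n=\theta E_0(\eta H)+o(\theta)\quad\text{in }L^1(dy),
$$

as $n\to\infty$ and $\theta\to0$. The terms in $u$ and $g_{n'}$ have zero integral in $y$, so $\int E_0(\eta H)=\int E_0(\zeta H)=\kappa'$. Lemma 3, with $w(\gamma)=\gamma^{-2}$, shows that the conditional means sum to $\theta_nN(\kappa'\ell'+o_P(1))$. $\square$

### 4.6. Proof of Theorems 2–4

**Theorem 2(a).** By passing to subsequences, we may treat two cases separately.

Suppose first that $\Delta\ge h_0$. Then $c^*=d(\Delta)\le\Delta^{2/\beta-1}$, and the data are a function of $Y^\Delta$. Lemma 1(ii), with $h_1=\Delta$, gives the result.

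Suppose next that $\Delta<h_0$, so that $\beta<1$ and $c^*=h_0^{2/\beta-1}$. Take $h_1=\varepsilon h_0$, with $\varepsilon\in(0,1)$ fixed. Then $c_n\le h_1^{2/\beta-1}$ eventually, $c_n/d(h_1)\to0$, and $N(h_1)=\varepsilon^{1/\beta-1}$. By the two parts of Lemma 1, the distance between the laws of the whole path $Y$ has upper limit at most $K\varepsilon^{1/\beta-1}$. Let $\varepsilon\to0$.

**Theorem 2(b).** Let $h_c=c_n^{\beta/(2-\beta)}$, which tends to $0$. Then $c_n/d(h_c)=\sqrt{N(h_c)}$. This tends to infinity, because $\alpha_n\to0$ when $\beta\ge1$, and because of the third term of (1) when $\beta<1$. Hence $c_n/d(\Delta\vee h_c)\to\infty$.

Let $M_n\to\infty$. Let $h$ be the smallest multiple of $\Delta$ with $h\ge M_n(\Delta\vee h_c)$. Let $\alpha'=k\alpha$ be the smallest positive multiple of $\alpha$ with $\alpha'\ge M_nh^{1/\beta}$.

We can subsample at mesh $h$, and we can also pass to the tick $\alpha'$. Indeed, if $J$ is independent and uniform on $\{0,\dots,k-1\}$, then

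$$
\Big\lfloor\frac{Y_t/\alpha+J}k\Big\rfloor=\Big\lfloor\frac{X_t}{\alpha'}+\frac{U+J}k\Big\rfloor,
$$

and $(U+J)/k$ is uniform. If $\alpha=0$, we round directly to $\alpha'=M_nh^{1/\beta}$.

Either $\alpha'=\alpha$ or $\alpha'\le2M_nh^{1/\beta}$. So the two operations increase $d$ by at most a constant times a power of $M_n$. They also ensure that $h^{1/\beta}/\alpha'\to0$ and $c_nh^{1-2/\beta}\to0$. If $M_n$ grows slowly enough, all the conditions of Lemma 2 hold for $(h,\alpha',c_n)$, and the result follows.

**Theorem 3.** Take $\delta=2\Delta$. We have $\int E_0\nu_t=t^{1/\beta-1}\mathbb E|Z_1|$, so Proposition 1(i) gives (a).

For $\beta=2$, the combination $\nu_{1/2}-\sqrt2\nu_1$ satisfies (14), and $V(2\Delta)/N\to\sqrt{2/\pi}\,\ell$. Also $v>0$ by (7). Proposition 1(ii) therefore gives (b). Part (c) follows from (b) and Theorem 1.

**Theorem 4.** Take $\delta=8\Delta$, so that $R_j$ corresponds to $\varrho_{j/8}$.

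Each $\varrho_t$ is twice a finite sum of indicators of intervals. The length of each interval is at most the smaller of two independent absolute increments. It is therefore square integrable, since $2\beta>2$. Any one of the eight elementary increments is independent of at least one of these two. It follows that $\varrho_t$ satisfies both moment conditions in (14).

For a symmetric variable with characteristic function $\phi$, the mean absolute value is $\frac2\pi\int_0^\infty(1-\phi(\xi))\xi^{-2}d\xi$. Hence

$$
\int E_\theta\varrho_t(y)dy=t^{1/\beta-1}\Psi(\theta t^{1-2/\beta}),\qquad\Psi(\theta)=\frac1\pi\int_0^\infty\frac{\big(1-e^{-(\xi^\beta+\theta\xi^2)/2}\big)^2}{\xi^2}\,d\xi.
$$

Both $\Psi(0)$ and $\Psi'(0)$ are positive and finite. So the two combinations

$$
\varrho_{1/8}-2\lambda\varrho_{1/4}+\lambda^2\varrho_{1/2}\qquad\text{and}\qquad\varrho_{1/4}-\lambda\varrho_{1/2}
$$

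satisfy (14). For the first,

$$
\kappa'=8^{1/\beta}\,\Psi'(0)\,(1-2^{1-2/\beta})^2>0.
$$

We now work on $\{\ell>0\}$, in the setting of either (a) or (c). By Proposition 1(i), $R_j/N$ tends to $\ell\int E_0\varrho_{j/8}>0$, and so $\hat\beta\to\beta$.

The function $v'$ is positive by (7). It is also continuous on $(1,2)$. Indeed, each term of (20) is continuous in $\beta$, by (13) and the continuity of the stable laws with their first moments. The series converges locally uniformly by (16). Thus $v'(\hat\beta)\to v'(\beta)$.

Finally, we have the identity

$$
R_1-\frac{R_2^2}{R_4}=(R_1-2\lambda R_2+\lambda^2R_4)-\frac{(R_2-\lambda R_4)^2}{R_4}.
$$

By Proposition 1(iii), the last term is $O_P(1+\theta_n^2N)$.

When $c_n=0$, Proposition 1(ii) gives the limit law in (a). Moreover $\mathbb P(B_n)\to0$, because $V(\Delta)=O_P(\Delta^{1/\beta-1})$. This proves (a). Part (b) follows from Theorem 1(a).

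In (c), we have $\theta_n\to0$ and $\theta_n\sqrt N\asymp c_n/\Delta^{(3-\beta)/(2\beta)}\to\infty$. Proposition 1(iii) then gives

$$
R_1-R_2^2/R_4=\theta_nN(\kappa'\ell'+o_P(1)).
$$

Since $\ell'\ge\ell/K>0$, we conclude that $S_n'\to+\infty$ in probability. $\square$

## References

1. Aït-Sahalia, Y. and Jacod, J. (2008). Fisher's information for discretely sampled Lévy processes. *Econometrica* **76** 727–761.
2. Aït-Sahalia, Y. and Jacod, J. (2010). Is Brownian motion necessary to model high-frequency data? *Ann. Statist.* **38** 3093–3128.
3. Amorino, C., Jaramillo, A. and Podolskij, M. (2022). Optimal estimation of local time and occupation time measure for an α-stable Lévy process. arXiv:2210.07672.
4. Azaïs, J.-M. (1989). Approximation des trajectoires et temps local des diffusions. *Ann. Inst. H. Poincaré Probab. Statist.* **25** 175–194.
5. Azéma, J. and Yor, M. (1989). Étude d'une martingale remarquable. *Séminaire de Probabilités XXIII* 88–130.
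6. Cont, R. and Mancini, C. (2011). Nonparametric tests for pathwise properties of semimartingales. *Bernoulli* **17** 781–813.
7. Delattre, S. and Jacod, J. (1997). A central limit theorem for normalized functions of the increments of a diffusion process, in the presence of round-off errors. *Bernoulli* **3** 1–28.
8. Fournier, N. and Printems, J. (2010). Absolute continuity for some one-dimensional processes. *Bernoulli* **16** 343–360.
9. Gordin, M. I. (1969). The central limit theorem for stationary processes. *Dokl. Akad. Nauk SSSR* **188** 739–741.
10. Gray, R. M. and Stockham, T. G. (1993). Dithered quantizers. *IEEE Trans. Inform. Theory* **39** 805–812.
11. Jacod, J. (1996). La variation quadratique du brownien en présence d'erreurs d'arrondi. *Astérisque* **236** 155–162.
12. Jacod, J. (1998). Rates of convergence to the local time of a diffusion. *Ann. Inst. H. Poincaré Probab. Statist.* **34** 505–544.
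13. Jacod, J. and Shiryaev, A. N. (2003). *Limit Theorems for Stochastic Processes*, 2nd ed. Springer.
14. Jeganathan, P. (2004). Convergence of functionals of sums of r.v.s to local times of fractional stable motions. *Ann. Probab.* **32** 1771–1795.
15. Jing, B.-Y., Kong, X.-B. and Liu, Z. (2012). Modeling high-frequency financial data by pure jump processes. *Ann. Statist.* **40** 759–784.
16. Kong, X.-B., Liu, Z. and Jing, B.-Y. (2015). Testing for pure-jump processes for high-frequency data. *Ann. Statist.* **43** 847–877.
17. Li, Y. and Mykland, P. A. (2007). Are volatility estimators robust with respect to modeling assumptions? *Bernoulli* **13** 601–622.
18. Mordecki, E. and Wschebor, M. (2005). Approximation of the occupation measure of Lévy processes. *C. R. Acad. Sci. Paris, Ser. I* **340** 605–610.
19. Perera, G. and Wschebor, M. (1998). Crossings and occupation measures for a class of semimartingales. *Ann. Probab.* **26** 253–266.
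20. Reiß, M. (2013). Testing the characteristics of a Lévy process. *Stochastic Process. Appl.* **123** 2808–2828.
21. Rosenbaum, M. (2009). Integrated volatility and round-off error. *Bernoulli* **15** 687–720.
22. Todorov, V. (2015). Jump activity estimation for pure-jump semimartingales via self-normalized statistics. *Ann. Statist.* **43** 1831–1864.
23. Todorov, V. and Tauchen, G. (2010). Activity signature functions for high-frequency data analysis. *J. Econometrics* **154** 125–138.
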